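\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{\mathrm{P}_X}
\newcommand{\NX}{\mathcal{N}_X}
\DeclareMathOperator{\dist}{dist}

\title{\bf An R-Quadratically Convergent Lagrangian Path Method for Degenerate Nonconvex Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a primal-dual method for nonconvex equality constrained problems over a convex set that uses only function values, gradients and projections. For semialgebraic or analytic data, its whole primal sequence converges R-quadratically with probability one. The dual sequence converges R-quadratically to the least-norm Lagrange multiplier whenever the primal limit has a multiplier. These rates require no constraint qualification, no second-order condition, no isolated solution and no bound on a {\L}ojasiewicz exponent. On each fixed problem, accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ oracle calls, and no deterministic method has a better order.
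\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}\label{eq:op}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\in X,
\end{equation}
with $C^1$ data $f:\R^n\to\R$ and $c:\R^n\to\R^m$ and a nonempty closed convex set $X$. An \emph{oracle call} returns either $f,\nabla f,c,\nabla c$ at a point of $X$, or one projection onto $X$. Our hypotheses are the following.
\begin{enumerate}[label=A\arabic*.,ref=(A\arabic*),itemsep=0pt]
\item\label{A1} $\nabla f$ and $\nabla c$ are Lipschitz continuous on bounded subsets of $X$.
\item\label{A2} Either $X$ is compact or $f$ is coercive on $X$.
\item\label{A3} The set $X$, and the restrictions of $f$ and $c$ to every ball, are globally subanalytic.
\end{enumerate}
Assumption \ref{A3} holds when $X$ is semialgebraic and $f,c$ are semialgebraic or real analytic. It thus admits complementarity constraints and nonlinear semidefinite programs, however degenerate. For $x\in X$ put
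\[
\Lambda(x):=\{\mu\in\R^m:\ 0\in\nabla f(x)+\nabla c(x)\mu+\NX(x)\}.
\]
A feasible $x$ is a Karush--Kuhn--Tucker (KKT) point if $\Lambda(x)\neq\emptyset$.

Kim \cite[Theorem 2]{kim} states that a single-loop Lagrangian method has bounded primal-dual iterates, all of whose limit points are KKT pairs. The hypotheses are slightly stronger than \ref{A1}--\ref{A2}, together with the existence of a KKT pair. This statement is false, even for a linear program in one variable (Example \ref{ex:kim}). It does raise a natural question: what can be guaranteed when multipliers exist but the problem is otherwise arbitrarily degenerate?

For safeguarded augmented Lagrangian methods, feasible limit points are KKT points under cone continuity \cite{ccp}. Andreani, Haeser, Prado and Secchin \cite{ahps} show that the local error bound is the weakest constraint qualification (CQ) that keeps the multipliers of such a method bounded; see \cite{kk} for composite problems. Convergence of the whole sequence has been obtained from the Kurdyka--{\L}ojasiewicz property, for Lagrangian methods with regular constraints in \cite{bst,ldww} and for a quadratic penalty method in \cite{xlp}. Rates obtained in this way depend on a {\L}ojasiewicz exponent and are sublinear in general. Stabilized Newton methods are locally superlinear without a CQ, but they need second-order sufficiency or a noncritical multiplier \cite{is}. For degenerate unconstrained problems, a nearly linear rate is known under fourth-order growth \cite{ddj}. Worst-case bounds of order $\varepsilon^{-2}$ and $\varepsilon^{-5/2}$, as in \cite{zllx,ldhc}, answer a different question: they are uniform over a problem class and concern residuals rather than the distance to a solution.

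Our method follows a perturbed penalty path and builds on several earlier ideas. Extrapolation along penalty paths goes back to Fiacco and McCormick \cite{fm}. Making a path regular by a random perturbation is the principle of probability-one homotopies \cite{cmy}; see \cite{dil} for nonsmooth semialgebraic problems. The closest precedent is the power series endgame of Morgan, Sommese and Wampler \cite{msw}, which finds a singular zero of an analytic system by interpolating a homotopy path in a fractional power of its parameter. Such reparametrizations also appear for degenerate central paths \cite{swm,bm}. Deflation \cite{lvz} restores local quadratic convergence at isolated singular zeros of explicitly given polynomial systems. In our setting the equations are nonsmooth and known only through the oracle, solutions need not be isolated, and no good starting point is supplied. We know of no earlier method with a proved superlinear rate on this whole class.

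\medskip
\noindent\textbf{Our Contributions.}
The main result is Theorem \ref{thm:main}. It holds for almost every choice of one perturbation vector.
\begin{itemize}[itemsep=0pt]
\item From a feasible start, or from any start if $X$ is compact, the iterates satisfy $\|x_k-\bar x\|\le C\theta^{2^k}$ for some $\bar x$ and $\theta\in(0,1)$. The number of oracle calls per iteration is bounded.
\item If $\Lambda(\bar x)\ne\emptyset$, the dual iterates converge at a rate of the same form to the least-norm element of $\Lambda(\bar x)$. No error bound is needed.
\item If one trial point from a dense sequence is examined per iteration, then on every feasible problem $\bar x$ is a global minimizer. Existence of multipliers at the minimizers then suffices for R-quadratic convergence to a KKT pair.
\end{itemize}
Proposition \ref{prop:lower} gives a matching $\log\log(1/\varepsilon)$ lower bound for deterministic methods.

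Relative to \cite{kim}, we add \ref{A3}, and we ask for multipliers at the limit or at the minimizers rather than at some unspecified point. The method is first-order in its use of the oracle, but it solves linear systems and runs an inner descent loop finitely many times. The analysis is in exact arithmetic, and the constants depend on the instance and may be very large.

\medskip
\noindent\textbf{Organization.}
Section \ref{sec:path} defines the path and Section \ref{sec:alg} the method. Section \ref{sec:conv} proves the rates. Section \ref{sec:ex} contains three examples.

\medskip
\noindent\textbf{Notation.}
Norms are Euclidean or induced by the Euclidean norm. The columns of $\nabla c(x)\in\R^{n\times m}$ are the constraint gradients. We write $\PX$ for the projection onto $X$, $\NX$ for the normal cone, $\Omega$ for the feasible set of \eqref{eq:op}, and $q:=n+m$. The distance to the empty set is $+\infty$.

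\section{Perturbed Lagrangian Path Formulation}\label{sec:path}

We say \emph{definable} for globally subanalytic, and use the following standard facts \cite{bimi,ddm}.
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item\label{S1} Sets and maps described by first-order formulas in definable data are definable. This covers derivatives, infima and $\PX$. A definable subset of $\R$ is a finite union of points and intervals.
\item\label{S2} A definable map on an open subset of $\R^l$ is $C^2$ outside a relatively closed definable set of dimension less than $l$. Definable maps do not raise dimension, and definable subsets of $\R^l$ of dimension less than $l$ are null. A definable family of finite sets $Z_\tau$ consists, for small $\tau>0$, of the values of finitely many definable curves.
\item\label{S3} (Puiseux expansion.) If $\xi$ is a bounded definable curve on $(0,\tau_0]$, there is an integer $d_0\ge1$ such that $\xi(t^{d_0})$ equals a convergent power series for small $t>0$. Consequently $\|\xi(\tau)-\xi(0+)\|\le\tau^\kappa$ for some $\kappa>0$ and all small $\tau$. Also, every positive definable function of $\tau$ exceeds $\tau^N$ for some $N$ and all small $\tau$.
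\end{enumerate}

Fix a perturbation $v=(v_1,v_2)\in\R^n\times\R^m$. The primal part of the path consists of stationary points on $X$ of
\[
F_\sigma(x):=\frac12\|c(x)\|^2+\sigma f(x)+\frac{\sigma^2}{2}\|x-v_1\|^2,\qquad 0<\sigma\le1 .
\]
The usual multiplier estimate $c(x)/\sigma$ can diverge even when multipliers exist (Example \ref{ex:deg}). We therefore obtain the dual part from Fukushima's regularized gap function \cite{fuk}, applied to the gradient of the Lagrangian:
\[
\Gamma(x,\mu):=\max_{u\in X}\Big\{\langle\nabla f(x)+\nabla c(x)\mu,\,x-u\rangle-\frac12\|x-u\|^2\Big\}.
\]
For $x\in X$, the function $\Gamma(x,\cdot)$ is convex and nonnegative, and its zero set is $\Lambda(x)$. Its gradient is
\[
g(x,\mu):=\nabla c(x)^{\top}\big(x-\PX[x-\nabla f(x)-\nabla c(x)\mu]\big),
\]
which is monotone and $\|\nabla c(x)\|^2$-Lipschitz in $\mu$. The next lemma is a Tikhonov regularization estimate.

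\begin{lemma}\label{lem:dual}
For $x\in X$, $\mu\in\R^m$ and $\tau\in(0,1]$,
\begin{equation}\label{eq:zbound}
\tau\|\mu\|\le\|\tau\mu+g(x,\mu)\|+\|g(x,0)\| .
\end{equation}
Suppose that $\Lambda(\bar x)\neq\emptyset$, and let $\bar\mu$ be its element of least norm. There are $C,\kappa>0$ such that, if also $\|x-\bar x\|\le1$, then
\begin{equation}\label{eq:dual}
\|\mu-\bar\mu\|\le C\tau^\kappa+\frac{\|\tau\mu+g(x,\mu)\|+C\|x-\bar x\|}{\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity of $g(x,\cdot)$ gives, for every $\mu'$,
\begin{equation}\label{eq:mono}
\tau\|\mu-\mu'\|\le\|\tau\mu+g(x,\mu)\|+\|\tau\mu'+g(x,\mu')\| .
\end{equation}
The choice $\mu'=0$ yields \eqref{eq:zbound}. Let $\hat\mu(\tau)$ minimize $\Gamma(\bar x,\cdot)+\frac\tau2\|\cdot\|^2$. Then
\[
\Gamma(\bar x,\hat\mu(\tau))+\frac\tau2\|\hat\mu(\tau)\|^2\le\frac\tau2\|\bar\mu\|^2 .
\]
Hence $\|\hat\mu(\tau)\|\le\|\bar\mu\|$, and every limit point of $\hat\mu(\tau)$ as $\tau\to0$ lies in $\Lambda(\bar x)$. It follows that $\hat\mu(\tau)\to\bar\mu$. The curve $\hat\mu$ is definable, so $\|\hat\mu(\tau)-\bar\mu\|\le C\tau^\kappa$ by \ref{S3}. Moreover, by \ref{A1},
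\[
\|\tau\hat\mu(\tau)+g(x,\hat\mu(\tau))\|=\|g(x,\hat\mu(\tau))-g(\bar x,\hat\mu(\tau))\|\le C\|x-\bar x\| .
\]
Now take $\mu'=\hat\mu(\tau)$ in \eqref{eq:mono}.
\end{proof}

To use \eqref{eq:dual}, we need the primal error to be much smaller than $\tau$. We therefore set $\sigma=\tau^r$, where the integer $r\ge1$ will be found by the algorithm. For $w=(y,z)\in\R^n\times\R^m$ define
\begin{equation}\label{eq:H}
H_r(w,\tau):=\begin{pmatrix} y-x+\nabla F_\sigma(x)\\[2pt] z+g(x,z/\tau)-\sigma^2v_2\end{pmatrix},
\qquad x=\PX[y],\quad \sigma=\tau^r .
\end{equation}
The first block is Robinson's normal map \cite{rob}; note that $y-x\in\NX(x)$. The second block uses the scaled multiplier $z=\tau\mu$, which \eqref{eq:zbound} keeps bounded. An evaluation of $H_r$ takes three oracle calls. Finally,
\begin{equation}\label{eq:tilt}
H_r(w,\tau)=G_r(w,\tau)-\tau^{2r}v,
\end{equation}
where $G_r$ is continuous, independent of $v$, and definable on $W\times(0,1]$ for every ball $W$.

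\section{Algorithm}\label{sec:alg}

The method follows a curve of zeros of $H_r$ and squares $\tau$ at each step. It works in \emph{rounds}. Each round makes a guess $(r,d)$, where $r\ge1$ and $d\ge2r$ are integers, and treats the curve as an analytic function of $s=\tau^{1/d}$. The round ends when a computable test fails.

Starting points come from a sequence of \emph{seeds} $a_0,a_1,\dots$. We assume that the seeds lie in a closed definable set $S\subseteq X$ and that every point of $S$ is the limit of a subsequence. The two main choices are a constant sequence, with $S=\{a_0\}$, and a sequence dense in $X$, with $S=X$. The first choice involves no search.

\begin{algorithm}[ht]
\caption{Lagrangian Path Extrapolation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} seeds $(a_k)$; a vector $v\in\R^q$; a list of the pairs $(r,d)$ with $d\ge2r\ge2$ in which each pair occurs infinitely often. Set $k=0$.
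\STATE\label{line:round} \textbf{New round.} Take the next pair $(r,d)$. Set $s=1/16$, $\tau_k=s^d$ and $\sigma_k=\tau_k^r$. Compute $w_k$ by \textsc{Start}.
\STATE\label{line:step} Compute the candidate $w_{k+1}=\textsc{Step}(w_k,s)$. Set $\tau_{k+1}=\tau_k^2$ and $\sigma_{k+1}=\sigma_k^2$.
\IF{\textsc{Step} is well defined and \eqref{T1}--\eqref{T3} hold}
\STATE Accept the candidate, set $s\leftarrow s^2$ and $k\leftarrow k+1$, and go to line 3.
\ELSE
\STATE Discard the candidate, set $k\leftarrow k+1$, and go to line 2.
\ENDIF
\end{algorithmic}
\end{algorithm}

With $w_k=(y_k,z_k)$, the primal iterate, the dual iterate and the penalty multiplier are
\[
x_k=\PX[y_k],\qquad \mu_k=z_k/\tau_k,\qquad \lambda_k=c(x_k)/\sigma_k .
\]

\medskip
\noindent\textsc{Start}. Among $a_0,\dots,a_k$, select a seed with the least value of $F_{\sigma_k}$. From it, take projected gradient steps $x^+=\PX[x-t\nabla F_{\sigma_k}(x)]$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ with
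$F_{\sigma_k}(x^+)\le F_{\sigma_k}(x)-\|x^+-x\|^2/(2t)$. After each step form
\[
y=x^++(x-x^+)/t-\nabla F_{\sigma_k}(x),
\]
and stop once the first block of \eqref{eq:H} has norm at most $\tau_k^d/2$. This gives $y_k$. Then run gradient descent from $0$, with step $1/(\tau_k+\|\nabla c(x_k)\|^2)$, on
\[
\mu\mapsto\Gamma(x_k,\mu)+\frac{\tau_k}{2}\|\mu\|^2-\sigma_k^2\langle v_2,\mu\rangle .
\]
Stop once the gradient has norm at most $\tau_k^d/2$, and put $z_k=\tau_k\mu$.

\medskip
\noindent\textsc{Step}$(w,s)$. Set
\[
\tau=s^d,\qquad \delta=\tau^d,\qquad p=6d^2,\qquad s_j=s-j\delta\quad(0\le j<p).
\]
Since $d\ge2$ and $s\le1/16$, the nodes $s_j$ lie in $[s/2,s]$. Let $J$ be the $q\times q$ matrix with columns
\[
\delta^{-1}\big(H_r(w+\delta e_l,\tau)-H_r(w,\tau)\big),\qquad l=1,\dots,q,
\]
where the $e_l$ are the coordinate vectors. If $J$ is singular, \textsc{Step} is undefined. Otherwise, for each $j$, start from $u=w$ and apply the update
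\begin{equation}\label{eq:chord}
u\leftarrow u-J^{-1}H_r(u,s_j^d)
\end{equation}
exactly $2p+4$ times. Call the result $u_j$. Return the extrapolated point
\begin{equation}\label{eq:extra}
w^+=\sum_{j=0}^{p-1}\ell_ju_j,\qquad \ell_j=\prod_{i\ne j}\frac{s^2-s_i}{s_j-s_i}.
\end{equation}

The tests for accepting a candidate are
\begin{align}
&\|H_r(w_{k+1},\tau_{k+1})\|\le\tau_{k+1}^d,\label{T1}\\
&\|x_{k+1}-x_k\|\le\tau_k^2,\label{T2}\\
&F_{\sigma_j}(x_j)\le F_{\sigma_j}(a_k)+\sigma_j^2\quad\text{for all indices $j\le k+1$ of the current round.}\label{T3}
\end{align}
If the values $F_{\sigma_j}(x_j)$ are stored, one \textsc{Step} and its tests take $O(q+d^4)$ oracle calls and one matrix factorization. These counts do not depend on $k$.

\begin{lemma}\label{lem:start}
Under \ref{A1}--\ref{A2}, \textsc{Start} terminates and returns a point with $F_{\sigma_k}(x_k)\le\min_{i\le k}F_{\sigma_k}(a_i)$. Every iterate satisfies $\|H_r(w_k,\tau_k)\|\le\tau_k^d$ and
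\begin{equation}\label{eq:akkt}
\dist\big(0,\nabla f(x_k)+\nabla c(x_k)\lambda_k+\NX(x_k)\big)\le\sigma_k(1+\|x_k-v_1\|).
\end{equation}
\end{lemma}

\begin{proof}
The sublevel sets of $F_{\sigma_k}$ on $X$ are compact, and its gradient is Lipschitz on bounded subsets of $X$. So the steps $t$ are bounded away from zero, and $\|x^+-x\|\to0$. Since $y-x^+\in\NX(x^+)$, we have $\PX[y]=x^+$. The first block of \eqref{eq:H} therefore equals
$(x-x^+)/t+\nabla F_{\sigma_k}(x^+)-\nabla F_{\sigma_k}(x)$, which tends to zero. The second stage minimizes a smooth strongly convex function whose gradient is the second block. Thus both stages terminate.

The bound on $H_r$ holds by the stopping rules or by \eqref{T1}. To get \eqref{eq:akkt}, divide the first block by $\sigma_k$ and use $\tau_k^d\le\sigma_k^2$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

The analysis has three steps. First, for almost every $v$, the zeros of $H_r$ form regular curves whose conditioning deteriorates at most like a power of $1/\tau$. Second, for suitable $d$, the extrapolation error is a much higher power of $\tau$. Third, some round therefore never ends, and the tests passed in that round imply the rates.

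\begin{lemma}\label{lem:branch}
Let $G:\R^l\times(0,1]\to\R^l$ be continuous, and definable on $W\times(0,1]$ for every ball $W$. Let $r\ge1$ be an integer. For almost every $v\in\R^l$, the map $H(w,\tau)=G(w,\tau)-\tau^{2r}v$ has the following property. For every closed ball $W$ there are $\tau_0\in(0,1)$, an integer $N\ge1$, and finitely many definable curves $\xi:(0,\tau_0]\to W$, called branches, such that for all $\tau\le\tau_0$:
\begin{enumerate}[label=\rm(\alph*),itemsep=0pt]
\item the points $\xi(\tau)$ form the zero set $Z_\tau$ of $H(\cdot,\tau)$ in $W$, and
\[
\|H(w,\tau)\|\ge\tau^N\min\{1,\dist(w,Z_\tau)\}\qquad(w\in W);
\]
\item $H$ is $C^2$ on the ball of radius $\tau^N$ about each $(\xi(\tau),\tau)$, its first and second derivatives have norm at most $\tau^{-N}$ there, and $\|\partial_wH(\xi(\tau),\tau)^{-1}\|\le\tau^{-N}$.
\end{enumerate}
These properties persist if $N$ is increased or $\tau_0$ is decreased.
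\end{lemma}

\begin{proof}
Let $U$ be an open ball of integer radius about the origin. On $U\times(0,1)$ consider the map
\[
\Theta(w,\tau)=(\tau^{-2r}G(w,\tau),\tau).
\]
Let $E_1$ be the set of points near which $G$ is not $C^2$. Let $E_2$ be the set of remaining points at which $\partial_wG$ is singular. By \ref{S2}, $\Theta(E_1)$ is null in $\R^{l+1}$. The points of $E_2$ are critical for $\Theta$, so $\Theta(E_2)$ is null by Sard's theorem. By Fubini's theorem, for almost every $v$ the set
\[
\{\tau:\ (v,\tau)\in\Theta(E_1\cup E_2)\}
\]
is null. Being definable, it is then finite. Fix a $v$ for which this holds for all the countably many balls $U$.

Given $W$, choose $U\supset W$. For all small $\tau$ and every $w\in Z_\tau$, the map $H$ is $C^2$ near $(w,\tau)$ and $\partial_wH(w,\tau)$ is invertible. So $Z_\tau$ is compact and discrete, hence finite, and \ref{S2} provides the branches.

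For each small $\tau$, the ratio $\|H(w,\tau)\|/\min\{1,\dist(w,Z_\tau)\}$ has a positive infimum over $W\setminus Z_\tau$. This follows from invertibility near $Z_\tau$ and from compactness elsewhere. The infimum is definable in $\tau$, so \ref{S3} gives (a).

Similarly, consider the radii $\varrho\in(0,1]$ for which the balls of radius $\varrho$ about the points $(\xi(\tau),\tau)$ lie in $U\times(0,1)$ and (b) holds with $\varrho$ in place of $\tau^N$. They form an interval with left endpoint $0$. Its right endpoint is positive and definable in $\tau$, so \ref{S3} gives (b).
\end{proof}

\begin{lemma}\label{lem:step}
Let $\xi$ be a branch of $H=H_r$, with $N$ and $\tau_0$ as in Lemma \ref{lem:branch}. There is an integer $d_0$ such that the following holds for every sufficiently large multiple $d$ of $d_0$. If $s\in(0,1/16]$, $\tau=s^d$ and $\|w-\xi(\tau)\|\le\tau^{d-N}$, then $w^+=\textsc{Step}(w,s)$ is well defined and
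\[
\|w^+-\xi(\tau^2)\|\le\tau^{2d},\qquad \|H(w^+,\tau^2)\|\le\tau^{2d}.
\]
\end{lemma}

\begin{proof}
By \ref{S3}, there are $d_0$, $R>0$ and $M$ such that $t\mapsto\xi(t^{d_0})$ extends holomorphically to a neighborhood of the disc $|t|\le R$, with norm at most $M$ on that disc. Let $d$ be a multiple of $d_0$ with $2^{-d/d_0}\le R$ and $2^{-d}\le\tau_0$. Then $\zeta(t):=\xi(t^d)$ extends holomorphically to $|t|\le1/2$ with the same bound $M$. Cauchy's estimates give
\begin{equation}\label{eq:cauchy}
\|\zeta^{(i)}(t)\|\le M\,i!\,4^i\qquad(0\le t\le1/4,\ i\ge0).
\end{equation}
We have $\delta\le16^{-d^2}$, $\tau^{-N}=\delta^{-N/d}$ and $p=6d^2$. Hence, for any fixed $C,\alpha>0$,
\begin{equation}\label{eq:absorb}
C\,p\,\tau^{-2N}\le\delta^{-\alpha}\qquad\text{for all large $d$, uniformly in $s\le1/16$.}
\end{equation}
We use \eqref{eq:absorb} finitely many times below to absorb constants and powers of $\tau^{-N}$.

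\emph{The difference matrix.} Let $B$ be the ball of radius $\delta^{2/3}<\tau^N$ about $(\xi(\tau),\tau)$, and let $A=\partial_wH(\xi(\tau),\tau)$. By Lemma \ref{lem:branch}(b), $\|\partial_wH-A\|\le\tau^{-N}\delta^{2/3}$ on $B$. The $l$th column of $J$ is the average of $(\partial_wH)e_l$ over the segment from $(w,\tau)$ to $(w+\delta e_l,\tau)$, which lies in $B$. Thus
\[
\|J-A\|\le\sqrt q\,\tau^{-N}\delta^{2/3}\le\tau^N/2 .
\]
So $J$ is invertible, $\|J^{-1}\|\le2\tau^{-N}$, and
\begin{equation}\label{eq:contract}
\|I-J^{-1}\partial_wH\|\le2(1+\sqrt q)\,\tau^{-2N}\delta^{2/3}\le\delta^{1/2}\qquad\text{on }B .
\end{equation}

\emph{The nodes.} By hypothesis and \eqref{eq:cauchy},
\[
\|w-\zeta(s)\|\le\tau^{-N}\delta,\qquad \|\zeta(s_j)-\zeta(s)\|\le4Mp\delta,\qquad |s_j^d-\tau|\le p\delta .
\]
All three bounds are at most $\delta^{3/4}$. Hence the ball $B_j=\{u:\|u-\zeta(s_j)\|\le2\delta^{3/4}\}$ contains $w$, and $B_j\times\{s_j^d\}\subset B$. The center $\zeta(s_j)$ is a fixed point of \eqref{eq:chord}. By \eqref{eq:contract}, each update multiplies the distance to it by at most $\delta^{1/2}$. After $2p+4$ updates,
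\begin{equation}\label{eq:nodes}
\|u_j-\zeta(s_j)\|\le\delta^{p+2}.
\end{equation}

\emph{The extrapolation.} Since $|s^2-s_i|\le s$ and $|s_j-s_i|\ge\delta$ for $i\neq j$, the weights in \eqref{eq:extra} satisfy
\[
\sum_j|\ell_j|\le p\,(s/\delta)^{p-1}\le\delta^{1-p}.
\]
The interpolation remainder formula, \eqref{eq:cauchy} and $4s\le\sqrt s$ give
\[
\Big\|\zeta(s^2)-\sum_j\ell_j\zeta(s_j)\Big\|\le M4^p\prod_j|s^2-s_j|\le Ms^{p/2}=M\delta^3 .
\]
Together with \eqref{eq:nodes}, this yields
\[
\|w^+-\xi(\tau^2)\|\le(M+1)\delta^3\le\tau^{2N}\delta^2 .
\]
By Lemma \ref{lem:branch}(b) at $\tau^2$, it follows that $\|H(w^+,\tau^2)\|\le\delta^2$. Since $\delta^2=\tau^{2d}$, both claims hold.
\end{proof}

\begin{theorem}\label{thm:finite}
Assume \ref{A1}--\ref{A3}, and suppose that $X$ is compact or $S\cap\Omega\ne\emptyset$. For almost every $v\in\R^q$, some round of Algorithm \ref{alg} never ends.
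\end{theorem}

\begin{proof}
By \eqref{eq:tilt}, Lemma \ref{lem:branch} applies to each $H_r$. It also applies to the first block of \eqref{eq:H}, viewed as a map of $(y,\sigma)$ with perturbation $\sigma^2v_1$. We call this the primal map; it does not depend on $r$. Fix $v$ outside the countably many exceptional null sets.

\emph{A bounded region.} Let $\phi(\sigma)=\min_SF_\sigma$. If $X$ is compact, put $K=X$. Otherwise take $a\in S\cap\Omega$ and put
\[
K=\{x\in X:\ f(x)\le f(a)+\tfrac12\|a-v_1\|^2+1\}.
\]
In both cases $K$ is compact and definable, and
\begin{equation}\label{eq:K}
x\in X,\quad 0<\sigma\le1,\quad F_\sigma(x)\le\phi(\sigma)+\sigma\quad\Longrightarrow\quad x\in K .
\end{equation}
In the second case this follows from $\sigma f(x)\le F_\sigma(x)$ and $\phi(\sigma)\le F_\sigma(a)$. In particular, $\phi(\sigma)=\min_{S\cap K}F_\sigma$ is definable.

If $x=\PX[y]\in K$ and $\|H_r(w,\tau)\|\le1$, then \eqref{eq:H} and \eqref{eq:zbound} give
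\[
\|y\|\le1+\|x\|+\|\nabla F_\sigma(x)\|,\qquad \|z\|\le1+\|v_2\|+\|g(x,0)\|.
\]
So all such $w$ lie in a closed ball $W$ that is independent of $r$ and $\tau$. Let $L$ be a Lipschitz constant of $w\mapsto F_\sigma(\PX[y])$ on the unit neighborhood of $W$, valid for all $\sigma\le1$.

\emph{Choice of $r$.} The primal map has finitely many branches $\eta_i(\sigma)$ in the projection of $W$ onto $\R^n$. By \ref{S3}, there is $\kappa>0$ such that $\|\eta_i(\sigma)-\eta_i(0+)\|\le\sigma^\kappa$ for all $i$ and all small $\sigma$. Fix $r\ge3/\kappa$, and apply Lemma \ref{lem:branch} to $H_r$ and $W$.

Let $\xi=(\xi_y,\xi_z)$ be a branch of $H_r$. For each small $\tau$, the point $\xi_y(\tau)$ equals some $\eta_i(\tau^r)$. By \ref{S1}, one index $i$ works for all small $\tau$. After decreasing $\tau_0$, we therefore have
\begin{equation}\label{eq:slow}
\|\xi_y(\tau)-\xi_y(\tau^2)\|\le2\tau^3\qquad(\tau\le\tau_0).
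\end{equation}
Next consider the definable function
\[
h_\xi(\tau):=F_{\tau^r}(\PX[\xi_y(\tau)])-\phi(\tau^r).
\]
By \ref{S1} and \ref{S3}, we may increase $N$ and decrease $\tau_0$ so that every branch satisfies
\begin{equation}\label{eq:gap}
\text{either}\quad h_\xi(\tau)\le0\ \text{ for all }\tau\le\tau_0,\qquad\text{or}\quad h_\xi(\tau)\ge\tau^N\ \text{ for all }\tau\le\tau_0 .
\end{equation}

\emph{Choice of $d$.} Fix $d\ge\max\{2r,N+3\}$ such that $16^{-d}\le\tau_0$, Lemma \ref{lem:step} applies to every branch, and
\begin{equation}\label{eq:d}
(1+L)\tau^{d-N}<\min\{\tau^N,\tau^{2r}\}\qquad(0<\tau\le16^{-d}).
\end{equation}

\emph{A round that cannot end.} Suppose that every round ends. Then rounds with this pair $(r,d)$ begin at arbitrarily large indices $k_0$. They all begin with the same values $\tau=16^{-d}$ and $\sigma=\tau^r$. Since the seeds are dense in $S$, Lemma \ref{lem:start} shows that one of these rounds starts with
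\[
F_\sigma(x_{k_0})\le\phi(\sigma)+\tau^d,\qquad \|H_r(w_{k_0},\tau)\|\le\tau^d .
\]
By \eqref{eq:K}, $x_{k_0}\in K$, and so $w_{k_0}\in W$. Lemma \ref{lem:branch}(a) gives a branch $\xi$ with $\|w_{k_0}-\xi(\tau)\|\le\tau^{d-N}$. By \eqref{eq:d},
\[
h_\xi(\tau)\le\tau^d+L\tau^{d-N}<\tau^N .
\]
Hence $h_\xi\le0$ on $(0,\tau_0]$, by \eqref{eq:gap}.

We show by induction that the round reaches every index $k\ge k_0$ and that
\begin{equation}\label{eq:inv}
\|w_j-\xi(\tau_j)\|\le\tau_j^{d-N}\qquad(k_0\le j\le k).
\end{equation}
Assume this for some $k$. By Lemma \ref{lem:step}, the candidate $w_{k+1}$ is defined and satisfies both \eqref{eq:inv} and \eqref{T1}. By \eqref{eq:slow} and \eqref{eq:inv},
\[
\|x_{k+1}-x_k\|\le\|y_{k+1}-y_k\|\le2\tau_k^3+2\tau_k^{d-N}\le4\tau_k^3\le\tau_k^2,
\]
which is \eqref{T2}. Finally, for $k_0\le j\le k+1$, the relations $h_\xi\le0$, \eqref{eq:d} and $a_k\in S$ give
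\[
F_{\sigma_j}(x_j)\le\phi(\sigma_j)+L\tau_j^{d-N}\le F_{\sigma_j}(a_k)+\sigma_j^2,
\]
which is \eqref{T3}. So the candidate is accepted. The round never ends, a contradiction.
\end{proof}

We can now prove the main result. A feasible point $\bar x$ satisfies the \emph{error bound} if, for some $\gamma>0$, we have $\dist(x,\Omega)\le\gamma\|c(x)\|$ for all $x\in X$ near $\bar x$. It satisfies \emph{cone continuity} if $x\mapsto\nabla c(x)\R^m+\NX(x)$ is outer semicontinuous at $\bar x$ relative to $X$. These conditions enter only part (iv), as ways of ensuring that a multiplier exists.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}, and suppose that $X$ is compact or $S\cap\Omega\neq\emptyset$. For almost every $v\in\R^q$ there are $\bar x\in X$, $C>0$ and $\theta\in(0,1)$ such that Algorithm \ref{alg} has the following properties.
\begin{enumerate}[label=\rm(\roman*)]
\item For all $k$,
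\[
\|x_k-\bar x\|+\dist\big(0,\nabla f(x_k)+\nabla c(x_k)\lambda_k+\NX(x_k)\big)\le C\theta^{2^k}.
\]
\item The point $\bar x$ is stationary for $\|c\|^2$ on $X$. If $S\cap\Omega\ne\emptyset$, then $\bar x$ is feasible and $f(\bar x)\le\min_{S\cap\Omega}f$. In particular, if $S=X$ and $\Omega\ne\emptyset$, then $\bar x$ is a global minimizer of \eqref{eq:op}.
\item If $\Lambda(\bar x)\neq\emptyset$ and $\bar\mu$ is its element of least norm, then for all $k$,
\[
\|\mu_k-\bar\mu\|\le C\theta^{2^k}.
\]
\item Suppose that $\bar x$ is feasible. Then $\Lambda(\bar x)\ne\emptyset$, so that $(x_k,\mu_k)$ converges R-quadratically to a KKT pair, in each of the following cases: $S=X$ and every global minimizer has a multiplier; cone continuity holds at $\bar x$; the error bound holds at $\bar x$.
\item The errors in {\rm(i)} and {\rm(iii)} fall below $\varepsilon$, and stay there, after $O(\log\log(1/\varepsilon))$ oracle calls as $\varepsilon\to0$.
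\end{enumerate}
All constants may depend on the problem and on the input of the algorithm.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:finite}, some round never ends. Let it begin at $k_0$ with the pair $(r,d)$. This need not be the pair constructed in the proof of Theorem \ref{thm:finite}; we use only that all its tests are passed. We have $\tau_k=16^{-d2^{k-k_0}}$ for $k\ge k_0$. Hence any sequence that is $O(\tau_k^\alpha)$ for some $\alpha>0$ is bounded by $C\theta^{2^k}$ for suitable $C$ and $\theta\in(0,1)$.

(i) By \eqref{T2}, the sequence $(x_k)$ converges to some $\bar x\in X$, and
\begin{equation}\label{eq:tail}
\|x_k-\bar x\|\le\sum_{j\ge k}\tau_j^2\le2\tau_k^2\qquad(k\ge k_0).
\end{equation}
The distance term is $O(\sigma_k)$ by \eqref{eq:akkt}.

(ii) Multiplying \eqref{eq:akkt} by $\sigma_k$ and passing to the limit gives $0\in\nabla c(\bar x)c(\bar x)+\NX(\bar x)$. Now let $a\in S\cap\Omega$ and fix $j\ge k_0$. Test \eqref{T3} holds for this $j$ and every $k\ge j$. Along a subsequence with $a_k\to a$, it gives $F_{\sigma_j}(x_j)\le F_{\sigma_j}(a)+\sigma_j^2$. Therefore
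\begin{equation}\label{eq:value}
f(x_j)+\frac{\|c(x_j)\|^2}{2\sigma_j}\le f(a)+\sigma_j\Big(1+\frac12\|a-v_1\|^2\Big).
\end{equation}
Letting $j\to\infty$ shows that $c(\bar x)=0$ and $f(\bar x)\le f(a)$.

(iii) By Lemma \ref{lem:start} and the second block of \eqref{eq:H},
\[
\|\tau_k\mu_k+g(x_k,\mu_k)\|\le\tau_k^d+\sigma_k^2\|v_2\|=O(\tau_k^2).
\]
Inserting this and \eqref{eq:tail} into \eqref{eq:dual} gives $\|\mu_k-\bar\mu\|=O(\tau_k^\kappa+\tau_k)$.

(iv) The first case follows from (ii), and the second from (i). For the third we show that $(\lambda_k)$ is bounded, as is known for augmented Lagrangian multipliers \cite{ahps}. By (i), there are $n_k\in\NX(x_k)$ with
\[
b_k:=\nabla f(x_k)+\nabla c(x_k)\lambda_k+n_k\to0 .
\]
Let $x_k'$ be a point of $\Omega$ nearest to $x_k$. For large $k$ we have $\|x_k-x_k'\|\le\gamma\|c(x_k)\|$, so \ref{A1} gives
\[
\nabla c(x_k)^\top(x_k-x_k')=c(x_k)+O(\|c(x_k)\|^2).
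\]
The vector $\lambda_k$ is a positive multiple of $c(x_k)$, and $\langle n_k,x_k-x_k'\rangle\ge0$. Hence, for large $k$,
\[
\tfrac12\|\lambda_k\|\,\|c(x_k)\|\le\langle\nabla c(x_k)\lambda_k,x_k-x_k'\rangle\le\gamma\|b_k-\nabla f(x_k)\|\,\|c(x_k)\| .
\]
Since $\lambda_k=0$ whenever $c(x_k)=0$, the sequence $(\lambda_k)$ is bounded. Its limit points lie in $\Lambda(\bar x)$.

(v) Finitely many oracle calls are made up to index $k_0$. Each later iteration takes $O(q+d^4)$ calls with $d$ fixed, and $C\theta^{2^k}\le\varepsilon$ once $k\ge\log_2\log(1/\varepsilon)+O(1)$.
\end{proof}

\begin{remark}\label{rem:general}
Without \ref{A3}, the method retains the usual guarantee of a penalty method. Take a constant feasible seed $a$, and list each pair once, in order of increasing $d$. This list still suffices for Theorems \ref{thm:finite} and \ref{thm:main}, because repetition was used only to find a nearly best seed. Under \ref{A1}--\ref{A2} alone, and for every $v$, we then have $\sigma_k\to0$, and every iterate satisfies \eqref{eq:akkt} and \eqref{eq:value}. So $(x_k)$ is bounded and all its limit points are feasible. The proof of (iv), applied to a subsequence, shows that each limit point satisfying cone continuity or the error bound is a KKT point.
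\end{remark}

Part (v) has a matching lower bound, even for $c\equiv0$ and a strongly convex objective. It is a variant of the classical bound on the order of root-finding methods \cite{bww}. We include a proof for our oracle, counting every output of a method as a query.

\begin{proposition}\label{prop:lower}
There is $\vartheta\in(0,1)$ with the following property. For every deterministic method that queries $(f,f')$ on $X=[-1,1]$, there is a real analytic $f$, strongly convex on $X$ with minimizer $t^*$, on which the queries $t_1,t_2,\dots$ satisfy $|t_k-t^*|\ge\vartheta^{4^k}/3$ for all $k$.
\end{proposition}

\begin{proof}
Put $\Delta_k=\vartheta^{4^k}$. Choose $\vartheta$ so small that
\[
2\sum_{l>k}\Delta_l\le\Delta_k/3\quad(k\ge0),\qquad \sum_{k\ge1}k^236^k\vartheta^{4^k/3}\le\frac12 .
\]
We construct polynomials $f_k$ with $f_k''\in[\frac12,\frac32]$ on $X$, whose minimizers $t_k^*\in(-1,1)$ satisfy $|t_k^*-t_j|\ge\Delta_j/3$ for $1\le j\le k$. Start from $f_0(t)=t^2/2$. Let $t_k$ be the query made after receiving the answers of $f_{k-1}$ at $t_1,\dots,t_{k-1}$. Set
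\[
f_k(t)=f_{k-1}(t)\pm\Delta_k(t-t_{k-1}^*)\prod_{j<k}\Big(\frac{t-t_j}{t^*_{k-1}-t_j}\Big)^2 .
\]
The added polynomial has degree $2k-1$, all its roots in $X$, and leading coefficient at most $9^k\vartheta^{4^k/3}$ in absolute value. Its second derivative is thus bounded on $X$ by $k^236^k\vartheta^{4^k/3}$, so $f_k''\in[\frac12,\frac32]$ there.

Since $f_k'(t^*_{k-1})=\pm\Delta_k$, the minimizer moves by between $2\Delta_k/3$ and $2\Delta_k$. Choose the sign so that it moves away from $t_k$. All later moves total at most $\Delta_k/3$, and all moves together total at most $\vartheta/3$. This maintains the induction.

The coefficient bound shows that $f_k$ converges locally uniformly on $\mathbb C$ to an entire function $f$. This function agrees with $f_{k-1}$ to first order at $t_1,\dots,t_{k-1}$, so it produces the same queries. Its minimizer on $X$ is $\lim_k t_k^*$, which satisfies the claim.
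\end{proof}

\section{Examples}\label{sec:ex}

The following examples are worked out by hand; we report no numerical experiments. The first shows why the method of \cite{kim} had to be replaced.

\begin{example}[A counterexample to {\cite[Theorem 2]{kim}}]\label{ex:kim}
In the notation of that paper, the updates satisfy $\|\mu_{k+1}-\mu_k\|\le\delta_k/2$ with $\sum_k\delta_k<\infty$, and $\lambda_k=\mu_k+\rho c(x_k)$ for $k\geq1$. Moreover, $\rho<1/\beta$ for every $\alpha>0$. Consider
\[
\min\ -Mx\quad\text{s.t.}\quad x=0,\quad x\in[-1,1],\qquad M=|\mu_0|+\frac12\sum_k\delta_k+\frac1\beta+1 .
\]
All hypotheses of that theorem hold, and the only KKT pair is $(0,M)$. But $|\lambda_k|\le M-1$ for $k\ge1$, so the primal gradient is at most $-1$. The iterates reach the infeasible point $x=1$ and remain there. The step of the proof that fails is the inequality $\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|$ asserted in \cite[Remark 1]{kim}.
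\end{example}

\begin{example}[A degenerate problem with multipliers]\label{ex:deg}
Consider
\[
\min\ -x^4\quad\text{s.t.}\quad x^5=0,\quad x\in[-1,1].
\]
The solution is $0$, and $\Lambda(0)=\R$. The error bound and cone continuity both fail. The constraint gradient and the Hessian of the Lagrangian vanish at $0$, so every multiplier is critical and second-order sufficiency fails. Theorem \ref{thm:main} nevertheless gives $(x_k,\mu_k)\to(0,0)$ R-quadratically.

The penalty multipliers behave differently. With $S=X$, test \eqref{T3} gives, in the last round,
\[
-\sigma_kx_k^4\le F_{\sigma_k}(x_k)\le F_{\sigma_k}(\sigma_k^{1/6})+\sigma_k^2=-\tfrac12\sigma_k^{5/3}+O(\sigma_k^2).
\]
Hence $|\lambda_k|=|x_k|^5/\sigma_k$ grows at least like $\sigma_k^{-1/6}$.
\end{example}

\begin{example}[Search is necessary from an arbitrary start]\label{ex:search}
Let $X$ be the unit ball and $f\equiv0$. Suppose that, for $c\equiv1$, the queries and iterates of a deterministic method miss an open ball in $X$ with center $a$ and radius $\varrho$. The method then behaves identically for
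\[
c(x)=1-\max\{0,\,1-\|x-a\|^2/\varrho^2\}^2 .
\]
This problem satisfies \ref{A1}--\ref{A3}. Its only feasible point is $a$, which has the multiplier $0$, and the iterates never approach it. Thus existence of multipliers can guarantee KKT limits from an arbitrary start only if the method is able to sample $X$ densely.
\end{example}

\section{Conclusions}

For subanalytic problems, degeneracy does not prevent R-quadratic primal-dual convergence with a first-order oracle. Existence of a multiplier at the primal limit is enough for the dual rate. The proof rests on two properties of the perturbed path: its conditioning is polynomial in the path parameter, and it is analytic in a fractional power of that parameter. We have not bounded the work done before the last round, and we have not analyzed rounding errors. Both would be needed to assess the method in practice.

\end{document}
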